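\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\out}{out}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Short Proof of the Storage-Bandwidth Trade-off for Functional Broadcast Repair of Partial Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file is stored on $n$ nodes so that any $k$ of them can reconstruct it. Whenever $r$ nodes lose a fixed fraction of their contents, they are functionally repaired from their remaining data and the broadcasts of any $d$ other nodes, where $k\le d\le n-r$. For $r$ dividing $k$, Mital, Kralevska, Ling and G\"und\"uz obtained the optimal trade-off between storage and repair bandwidth from minimum cuts in information flow graphs and the multicast theorem of network coding. We prove their theorem, with one misprinted coefficient corrected, by counting and elementary linear algebra alone. The proof uses no graph and no network coding theorem. Its main step is to check that one repair round preserves one rank condition. The same argument determines the trade-off when $r$ does not divide $k$. For rational parameters, it gives linear codes over a fixed finite field that survive any number of rounds, whichever packets are erased.
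\end{abstract}

\section{Introduction}

Storage nodes at the edge of a wireless network lose data from time to time, and the other nodes must restore the lost redundancy. The amount of data they transmit for this purpose is the \textit{repair bandwidth}. Dimakis \textit{et al.} \cite{dimakis} showed that it can be traded against the storage per node. They found the optimal trade-off for single failures under \textit{functional repair}, in which a repaired node may hold new content as long as the file stays recoverable.

Two further savings are available in a wireless system. One transmission can serve several damaged nodes, and a damaged node may still hold part of its data. Mital, Kralevska, Ling and G\"und\"uz \cite[Theorem 1]{mital}, extending their conference paper \cite{mitalconf}, gave the trade-off that accounts for both. This paper gives a short, self-contained proof of that theorem.

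\subsection{Related work}

The earlier derivations of the broadcast trade-off have three stages. The history of failures is unrolled into an information flow graph. Every cut of every such graph is then bounded from below. Finally, network coding theory \cite{ahlswede,li} turns this bound into a code. In \cite{mital}, the second stage rests on the claim that a minimum cut treats all the nodes repaired in a round alike, which is illustrated there by an example. The third stage is quoted, with a field size that depends on the size of the graph.

For nodes that lose all their data, the cuts are analyzed in detail by Hu, Sung and Chan \cite{hsc}, and by Zorgui and Wang \cite{zorgui} in the equivalent centralized model. Both arrive at a minimization over the ways of distributing $k$ nodes among repair rounds, which takes four lemmas to solve in \cite{zorgui}. To allow infinitely many rounds, \cite{hsc} adds a refined flow graph and the generic storage codes of \cite{hss}. Table \ref{tab:proofs} summarizes these proofs.

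\begin{table}[t]
\caption{Proofs of the trade-off for broadcast repair.}
\label{tab:proofs}
\centering
\begin{tabular}{|c|c|p{78mm}|c|}
\hline
Ref. & Failures & Ingredients of achievability & Rounds over one field\\
\hline
\cite{zorgui} & full & Flow graphs, minimization over compositions of $k$, multicast theorem & bounded\\
\hline
\cite{hsc} & full & Flow graphs, minimization over compositions of $k$, refined flow graphs, generic storage codes & unbounded\\
\hline
\cite{mital} & full or partial & Flow graphs, classification of cuts, multicast theorem & bounded\\
\hline
Here & full or partial & A rank computation for one round & unbounded\\
\hline
\end{tabular}
\end{table}

Several of our ingredients are known. The idea of carrying rank conditions from one round to the next over a fixed field goes back to Wu \cite{wu}; see also \cite{shumhu,hollmann} and the invariant conditions in \cite[Section IV]{mital}. Gao and Shum \cite{gaoshum} and Gao and Hou \cite{gaohou} recently used it for uncoded repair from selected helpers, with rank conditions that come from disjoint paths in a graph of the history. We choose coding vectors greedily, as in the generic network codes of Li, Yeung and Cai \cite{li}. The resulting rank formula, Lemma \ref{lem:generic}, is a version of Rado's theorem for generic vectors \cite{rado,lovasz}, and we prove it in full. Our converse is the standard argument of \cite{dimakis}, written without a graph as in \cite[Section 2.1]{ng} and \cite[Lemma 10]{gaoshum}.

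\subsection{Our contributions}
\begin{enumerate}
\item We give an explicit rank condition on the currently stored packets, and check directly that a repair round preserves it. This one check replaces all three stages above. To our knowledge, the condition and its verification are new.
\item We deduce \cite[Theorem 1]{mital}, with a misprint corrected (Remark \ref{rem:misprint}). For rational parameters, one finite field serves for all rounds, helper sets and packet erasure patterns.
\item Divisibility is used only in the final evaluation of a formula. The proof therefore also gives the trade-off when $r$ does not divide $k$, where it corrects \cite[Theorem 2]{mital} (Remark \ref{rem:nondiv}).
\end{enumerate}

Section \ref{sec:model} fixes the model, and Section \ref{sec:tradeoff} states the trade-off. Section \ref{sec:code} constructs the codes and is the core of the proof. Sections \ref{sec:disc} and \ref{sec:conc} discuss the result. The Appendix contains the converse and the computation of the curve.

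\section{System Model}\label{sec:model}

We use the model of \cite{mital}. Fix positive integers $n,k,d,r$ with $k\le d\le n-r$. A \textit{packet} is a symbol of a finite alphabet with at least two elements. A file of $M>0$ packets is encoded on the nodes $1,\ldots,n$, each of which stores $\alpha$ packets.

In a \textit{repair round}, each node in a set $\cR$ of $r$ \textit{faulty nodes} retains only $\alpha_1=\rho\alpha$ of its packets, where $0\le\rho\le1$. Each node in a set $\cH$ of $d$ \textit{helpers}, disjoint from $\cR$, broadcasts $\beta$ packets computed from its content. Each faulty node computes its new content from its own surviving packets and all the broadcasts. The other nodes do not change. The repair bandwidth is $\gamma=d\beta$.

The sets $\cR$ and $\cH$ and the erased positions are arbitrary. The repair and decoding rules may depend on these choices in the present and past rounds. As usual in functional repair, the cost of describing the rules is not counted.

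\begin{definition}\label{def:feasible}
A code with sizes $(M,\alpha,\alpha_1,\beta)$ consists of an initial encoding and repair rules such that, after any finite sequence of rounds, the contents of any $k$ nodes determine the file. Real parameters $(M,\alpha,\alpha_1,\beta)$ are feasible if they are a positive multiple of the sizes of a code, or a limit of such multiples.
\end{definition}

The multiple accounts for the unit in which data is measured. Our construction needs limits only for irrational parameters. In the flow graph of \cite{mital}, the surviving data is an edge of capacity $\alpha_1$, which may carry any function of the old content. Our converse uses only the size of the surviving data, so the results hold under that interpretation too.

\section{Storage-Bandwidth Trade-off}\label{sec:tradeoff}

\begin{theorem}[{\cite[Theorem 1]{mital}}]\label{thm:main}
Fix $M>0$. There is a threshold $\alpha^*=\alpha^*(n,k,d,\gamma,r,\rho)$, possibly infinite, such that every $\alpha\ge\alpha^*$ is feasible with linear codes, and no $\alpha<\alpha^*$ is feasible with any codes. If $r$ divides $k$, then
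\begin{equation}\label{eq:curve}
\alpha^*=
\begin{cases}
\dfrac{M}{k}, & \gamma\ge f(0),\\[3mm]
\dfrac{M-g(i)\gamma}{k-ir(1-\rho)}, & f(i)\le\gamma\le f(i-1),\quad 1\le i\le \dfrac kr-1,
\end{cases}
\end{equation}
where
\begin{align}
f(i)&=\frac{2Md(1-\rho)}{(2k-ir(1-\rho))(i+1)+\frac{2k}{r}(d-k)},\\
g(i)&=(2d-2k+r+ir)\,\frac{i}{2d}.\label{eq:g}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Substituting $\gamma=f(0)$ and $\gamma=f(k/r-1)$ gives the points called minimum-storage and minimum-bandwidth in \cite{mital}.

\begin{corollary}
If $r$ divides $k$, the first and last corners $(\alpha,\gamma)$ of the curve \eqref{eq:curve} are
\[
\left(\frac Mk,\ \frac{Mrd(1-\rho)}{k(d-k+r)}\right)
\quad\text{and}\quad
\frac{2Md}{k\,(2d-(k-r)(1-\rho))}\,\bigl(1,\ r(1-\rho)\bigr).
\]
\end{corollary}

\begin{remark}\label{rem:misprint}
In \cite{mital}, the last factor of $g(i)$ is printed as $ir/(2d)$. The extra $r$ is a misprint: the cut capacity computed in the appendix of \cite{mital} gives \eqref{eq:g}. For $k=d=4$, $r=2$, $\rho=0$ and $\gamma=f(0)=M$, the printed coefficient would make the piece $i=1$ equal to $0$ instead of $M/4$.
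\end{remark}

We obtain Theorem \ref{thm:main} from a criterion that holds for every $r$. For integers $0\le m\le t\le k$, define
\begin{equation}\label{eq:c}
c(m,t)=m\alpha+(t-m)\alpha_1+\beta\sum_{j\ge0:\ m+jr<t}(d-m-jr),
\qquad
F(t)=\min_{0\le m\le t}c(m,t).
\end{equation}
Thus $F(0)=0$. Put $F(t)=F(k)$ for $t>k$. The number $c(m,t)$ is the cost of learning the contents of $t$ nodes by reading $m$ of them and watching the others being repaired, $r$ at a time, when the nodes already known are among the helpers.

\begin{theorem}\label{thm:general}
Whether or not $r$ divides $k$, the parameters are feasible if and only if $M\le F(k)$. Linear codes suffice.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\begin{remark}\label{rem:nondiv}
For $\rho=0$, the capacity was found in \cite{hsc,zorgui}. When $r$ does not divide $k$, Theorem \ref{thm:general} can differ from \cite[Theorem 2]{mital}, whose derivation always places the incomplete group of nodes last. For $(n,k,d,r,\rho)=(8,5,6,2,0)$, that statement allows $(M,\alpha,\beta)=(10,2,1)$, whereas $c(3,5)=9$. The bound $9$ agrees with \cite[Theorem 2]{zorgui}.
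\end{remark}

\section{Code Construction}\label{sec:code}

This section proves the following.

\begin{theorem}\label{thm:code}
Let $\alpha\ge\alpha_1\ge0$ and $\beta\ge0$ be integers with $F(k)>0$, and let $q\ge2^{n\alpha+d\beta}$ be a prime power. There is a linear code over $\mathbb F_q$ with sizes $(F(k),\alpha,\alpha_1,\beta)$ that rewrites only the erased packets.
\end{theorem}

We identify a packet with its coefficient vector in $\mathbb F_q^{F(k)}$. Different packets count as different elements of a set even when their vectors agree. A set of packets determines the file when its rank is $F(k)$.

\subsection{Two inequalities}

Write $x^+=\max\{x,0\}$.

\begin{lemma}\label{lem:growth}
For integers $t\ge0$ and $0\le u\le r$,
\begin{align}
F(t+1)&\le F(t)+\alpha,\label{eq:read}\\
F(t+u)&\le F(t)+u\alpha_1+(d-t)^+\beta.\label{eq:repair}
\end{align}
\end{lemma}
\begin{proof}
Since $F$ is constant from $k$ on, we may assume $t<k$ and $t+u\le k$. Let $F(t)=c(m,t)$. The sum in $c(m+1,t+1)$ has the same range of $j$ as that in $c(m,t)$, and smaller terms. This gives \eqref{eq:read}. The sum in $c(m,t+u)$ has at most one term more than that in $c(m,t)$, and such a term is at most $d-t$. This gives \eqref{eq:repair}.
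\end{proof}

\subsection{Generic combinations}

Suitably chosen combinations of a set $P$ have a simple effect on rank: either each one contributes a new dimension, or together they contribute as much as $P$ itself.

\begin{lemma}\label{lem:generic}
Let $A$ be a finite set of packets, let $P_1,\ldots,P_s\subseteq A$, and let $b\ge0$ be an integer with $q\ge2^{|A|+sb}$. There are blocks $B_i\subseteq\spn P_i$, each of $b$ new packets, with the following property. For every $X\subseteq A\cup B_1\cup\cdots\cup B_s$ there is $\cI\subseteq\{1,\ldots,s\}$ such that
\begin{equation}\label{eq:rank}
\rk X=\rk\Bigl((X\cap A)\cup\bigcup_{i\in\cI}P_i\Bigr)+\sum_{i\notin\cI}|X\cap B_i|.
\end{equation}
\end{lemma}
\begin{proof}
List $A$ first, and then choose the packets of $B_1,\ldots,B_s$ one at a time. Choose each packet of $B_i$ in $\spn P_i$, and outside $\spn Y$ for every set $Y$ of earlier packets with $P_i\not\subseteq\spn Y$. This excludes fewer than $q$ proper subspaces of $\spn P_i$. Each contains at most a fraction $1/q$ of $\spn P_i$, so a choice exists.

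Given $X$, modify it for $i=s,\ldots,1$ in turn. If no packet of $X\cap B_i$ is spanned by earlier members of the current set, delete $X\cap B_i$; the rank falls by $|X\cap B_i|$. Otherwise, by the choice above, $P_i$ lies in the span of the current set. In that case replace $X\cap B_i$ by $P_i$ and put $i$ in $\cI$; the span does not change. Since $P_i\subseteq A$, neither operation affects the other blocks. The final set is the one on the right of \eqref{eq:rank}.
\end{proof}

\subsection{General code construction}

Let $W_i$ be the set of $\alpha$ packets at node $i$. For a set $X$ of stored packets and a set $\cS$ of nodes, let $\out(X,\cS)$ be the number of packets of $X$ held by nodes outside $\cS$.

\subsubsection{The invariant condition}
We maintain the following condition.
\begin{quote}
\textbf{(W)} Every set $X$ of stored packets has a \textit{witness}, that is, a set $\cS$ of nodes with
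\[
\rk X\ \ge\ F(|\cS|)+\out(X,\cS).
\]
\end{quote}
If $W_i\subseteq X$ and $i\notin\cS$, adding $i$ to $\cS$ lowers the second term by $\alpha$. By \eqref{eq:read}, it raises the first by at most $\alpha$. Hence
\begin{equation}\label{eq:full}
\text{a witness for $X$ can be enlarged to contain every $i$ with $W_i\subseteq X$.}
\end{equation}

\subsubsection{Reconstruction}
Assume (W), and let $X$ consist of all the packets of $k$ nodes. By \eqref{eq:full}, it has a witness with $|\cS|\ge k$. So $\rk X\ge F(k)$, and these nodes determine the file.

\subsubsection{Initial placement}
Store the vectors $(1,\theta,\ldots,\theta^{F(k)-1})$ for $n\alpha$ distinct elements $\theta\in\mathbb F_q$. By the Vandermonde determinant, every set $X$ has rank $|X|$ or $F(k)$. The empty set is a witness in the first case, and the set of all nodes is a witness in the second.

\subsubsection{Repair scheme}
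Suppose that (W) holds before a round. Let $U$ be the set of all stored packets that are not erased, and let $K_i\subseteq U$ be the $\alpha_1$ surviving packets of node $i\in\cR$. Apply Lemma \ref{lem:generic} twice.
\begin{itemize}
\item \textit{Broadcast.} Take $A=U$, $b=\beta$, and $P_h=W_h$ for $h\in\cH$. Each helper broadcasts its block. Let $B$ be the union of these blocks.
\item \textit{Refill.} Take $A=U\cup B$, $b=\alpha-\alpha_1$, and $P_i=K_i\cup B$ for $i\in\cR$. Each faulty node stores its block in place of its erased packets.
\end{itemize}
Each application involves at most $n\alpha+d\beta$ packets, so $q$ is large enough.

We check that (W) holds again. Let $X$ be a set of packets stored after the round. Split it into its old packets $X_0=X\cap U$ and its new packets $X_1$. Formula \eqref{eq:rank} for the refill step gives $\cJ\subseteq\cR$ with
\begin{equation}\label{eq:step1}
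\rk X=\rk Y+\out(X_1,\cJ),\qquad Y=X_0\cup\bigcup_{i\in\cJ}(K_i\cup B).
\end{equation}
If $\cJ$ is empty, then $\rk X=\rk X_0+|X_1|$, so a witness for $X_0$ before the round is a witness for $X$.

Otherwise $Y$ contains all of $B$, and formula \eqref{eq:rank} for the broadcast step gives $\cI\subseteq\cH$ with
\begin{equation}\label{eq:step2}
\rk Y=\rk Z+(d-|\cI|)\beta,\qquad Z=X_0\cup\bigcup_{i\in\cJ}K_i\cup\bigcup_{h\in\cI}W_h.
\end{equation}
The packets of $Z$ were stored before the round, so $Z$ has a witness $\cS$. By \eqref{eq:full} we may take $\cS\supseteq\cI$, and then $d-|\cI|\ge(d-|\cS|)^+$. Counting the nodes of $\cJ\setminus\cS$ separately in $\out(Z,\cS)$ gives
\begin{equation}\label{eq:step3}
\rk Z\ge F(|\cS|)+|\cJ\setminus\cS|\,\alpha_1+\out(X_0,\cS\cup\cJ).
\end{equation}
Combine \eqref{eq:step1}--\eqref{eq:step3}, and apply \eqref{eq:repair} with $u=|\cJ\setminus\cS|\le r$:
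\begin{align*}
\rk X&\ge F(|\cS|)+|\cJ\setminus\cS|\,\alpha_1+(d-|\cS|)^+\beta+\out(X,\cS\cup\cJ)\\
&\ge F(|\cS\cup\cJ|)+\out(X,\cS\cup\cJ).
\end{align*}
Thus $\cS\cup\cJ$ is a witness for $X$. By induction, (W) holds after every round, which proves Theorem \ref{thm:code}. \hfill$\square$

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the min-cut approach}

A cut analysis has to account for a whole history. The $k$ nodes being read may come from different rounds, a node may fail repeatedly, and a cut may separate nodes that were repaired together. Condition (W) refers only to the present contents, so none of these situations needs its own argument. The bound and the code are also obtained together, which is why no max-flow or multicast theorem is needed.

\subsection{Subpacketization}

Let $r$ divide $k$, and let $\xi$ be a positive integer with $\rho\xi$ integral. By \eqref{eq:corner} below, Theorem \ref{thm:code} attains the $i$-th corner with
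\[
\alpha=\xi\,(d-k+(i+1)r),\qquad \beta=\xi r(1-\rho).
\]
These are the packet counts of the randomized scheme in \cite[Section IV]{mital}. Theorem \ref{thm:code} attains them with no probability of failure.

\subsection{Computational complexity}

Packets of $n\alpha+d\beta$ bits suffice. However, the choice in Lemma \ref{lem:generic} examines exponentially many subsets, and a helper may read all of its packets. Theorem \ref{thm:code} is an existence result, as Theorem \ref{thm:main} requires. It does not address the computation and access costs of the scheme in \cite[Section IV]{mital}.

\section{Conclusions}\label{sec:conc}

The trade-off for functional broadcast repair of partial failures is governed by the function $F$ in \eqref{eq:c}. Counting shows that no code stores more than $F(k)$ packets. The two inequalities of Lemma \ref{lem:growth} show that greedy linear repair preserves condition (W), and hence keeps a file of $F(k)$ packets recoverable forever. It would be interesting to know whether (W) can be maintained with sparse combinations or over much smaller fields.

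\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For fixed $\rho$ and $\gamma$, the value $F(k)$ is continuous and nondecreasing in $\alpha$. So the threshold exists by Theorem \ref{thm:general}, and it remains to evaluate it when $r$ divides $k$. For $0\le i\le k/r$, put
\[
L_i=c(k-ir,k)=(k-ir(1-\rho))\alpha+\beta\sum_{s=1}^{i}(d-k+sr)=(k-ir(1-\rho))\alpha+g(i)\gamma .
\]
The differences
\begin{equation}\label{eq:diff}
L_i-L_{i-1}=(d-k+ir)\beta-r(1-\rho)\alpha
\end{equation}
are nondecreasing in $i$. For $i\ge1$ and $0\le u<r$, equations \eqref{eq:c} and \eqref{eq:diff} give
\[
c(k-ir+u,k)=L_i+u\bigl((1-\rho)\alpha-i\beta\bigr)
=\Bigl(1-\frac ur\Bigr)L_i+\frac ur\bigl(L_{i-1}+(d-k)\beta\bigr).
\]
This is at least $\min\{L_i,L_{i-1}\}$. Hence $F(k)=\min_iL_i$, and the feasible pairs $(\alpha,\gamma)$ form the convex set on which every $L_i\ge M$.

For $0\le i<k/r$, let $e=d-k+(i+1)r$, and define the $i$-th corner by
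\begin{equation}\label{eq:corner}
(\alpha,\beta)=\frac{M}{ke-(1-\rho)r^2i(i+1)/2}\,\bigl(e,\ r(1-\rho)\bigr).
\end{equation}
The denominator is positive because $e\ge(i+1)r$ and $k>ir$. At this point $\gamma=d\beta=f(i)$. Also $L_{i+1}=L_i$ by \eqref{eq:diff}, and $L_i=M$ because $\sum_{s=1}^i(d-k+sr)=ie-ri(i+1)/2$. Since the differences are nondecreasing, every $L_j\ge M$, so the corner is feasible.

For $1\le i<k/r$, the segment joining corners $i-1$ and $i$ is therefore feasible and lies on the line $L_i=M$. Lowering $\alpha$ from this segment violates $L_i\ge M$. This is the second case of \eqref{eq:curve}. Finally, corner $0$ has $\alpha=M/k$, increasing $\gamma$ preserves feasibility, and $L_0=k\alpha\ge M$ is necessary. This is the first case. \hfill$\square$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

The condition $M\le F(k)$ is a finite system of homogeneous linear inequalities in $(M,\alpha,\alpha_1,\beta)$ with integer coefficients. It is preserved by scaling and by limits, and its rational solutions are dense among its solutions. By Definition \ref{def:feasible}, it therefore suffices to treat codes with integer sizes. If $M\le F(k)$, pad the file with zeros and use Theorem \ref{thm:code}.

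Conversely, take any code and any $0\le m\le k$. For $a=m,m+r,m+2r,\ldots$, as long as $a<k$, let the nodes $a+1,\ldots,a+r$ be faulty, and choose a helper set containing $1,\ldots,a$. This is possible because $a<d\le n-r$. Fix the erased positions arbitrarily, and record
\begin{itemize}
\item the contents of the nodes $1,\ldots,m$;
\item the surviving packets of each of the nodes $m+1,\ldots,k$ when it fails;
\item in each round, the broadcasts of the $d-a$ helpers outside $\{1,\ldots,a\}$.
\end{itemize}
The record has $c(m,k)$ packets. If the contents of the nodes $1,\ldots,a$ are known at the start of a round, then with the record we know all its broadcasts, and hence the repaired contents of the nodes $a+1,\ldots,\min\{a+r,k\}$. By induction, the record determines the final contents of the nodes $1,\ldots,k$, and so it determines the file. Distinct files thus have distinct records, which gives $M\le c(m,k)$. Minimizing over $m$ gives $M\le F(k)$. \hfill$\square$

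\end{document}
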